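# Rényi Entropy of Reducts and the Length of Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a subset of attributes with low entropy, however many attributes it has, can be replaced by short rules. We show that the answer changes exactly at Shannon entropy. Fix $\alpha\in(0,1)$. Every $[0,1]$-valued function of a subset with Rényi entropy $H_\alpha\le h$ is approximated, with mean error $\varepsilon$, by a weighted sum of patterns of length $O_\alpha\big((h+\log(2/\varepsilon))^{1/(1-\alpha)}\big)$. Consequently, for arbitrary distributions and arbitrarily inconsistent decisions, a convex program over short rules predicts almost as well as the best such subset, without finding it. This takes quasi-polynomial time when $h$ is polylogarithmic. For Shannon entropy the worst-case length needed for error $1/4$ is $2^{\Theta(h)}$, and for $\alpha>1$ it is unbounded already at a constant value of $h$.

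## 1. Introduction

In the theory of *rough sets* [17], a decision model is obtained by choosing a subset $B$ of attributes and reading one decision rule from each vector of values which occurs on $B$. Ślęzak [21] proposed to evaluate this choice by two entropies. Conditional entropy $H(d/B)$ describes how inaccurate the rules are, and prior entropy $H(B)$ describes how weakly they are supported. His *Approximate Entropy Reduction Principle (AERP)* asks for the smallest $H(B)$ among the subsets with nearly optimal $H(d/B)$. He proved that the corresponding search problems are NP-hard, and they are approached in practice by heuristics [22].

The purpose of the search is to classify new cases, and its hardness does not tell us whether this purpose can be reached in another way. Suppose that an accurate subset with entropy at most $h$ exists. Can we predict equally well without knowing it? The difficulty is that low entropy does not make a subset small. Even if we keep only its frequent vectors, $2^{\Theta(h)}$ attributes may be needed to tell them apart. Exhaustive search is then doubly exponential in $h$.

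We study the replacement of the unknown model by a weighted *ensemble of short rules*. All short rules can be listed in advance, and their weights can be found by convex optimization (cf. [9, 12]). The question is how long the rules have to be.

The answer depends on how the strength of the original rules is averaged. It is observed in [21] that $2^{-H(B)}$ is the geometric average of their strength. Other power means give the *Rényi entropies* $H_\alpha(B)$ [18]. These include two further measures used in [21]: the number of rules corresponds to $\alpha=0$, and the number of discerned pairs to $\alpha=2$. We prove that the worst-case length needed to approximate a model of entropy $h$, with mean error $1/4$, is as follows.

| Order of entropy | Average of the rule strength | Required length |
|---|---|---|
| fixed $0<\alpha<1$ | between harmonic and geometric | between $\lfloor h\rfloor$ and $O_\alpha(h^{1/(1-\alpha)})$ |
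| $\alpha=1$ | geometric | $2^{\Theta(h)}$ |
| fixed $\alpha>1$ | above geometric | unbounded, once $h\ge 3\alpha/(\alpha-1)$ |

The upper bound in the first row is our main result. It depends neither on the number of attributes nor on the number of objects, and it assumes no independence between attributes. It yields a learning algorithm which competes with all subsets of low Rényi entropy at once. The same construction shows that a distribution of low Rényi entropy is approximately determined, among all distributions, by its marginals of low order. In this last statement the order depends also, polylogarithmically, on the number of attributes.

The closest earlier results concern $\alpha=0$, that is, data with a bounded number $r$ of distinct vectors. Kahle [11] showed that such a distribution is determined by its marginals of any order greater than $\log_2r$. Wigderson and Yehudayoff [25] gave a quantitative method based on *partial identification*, and related bounds for noisy samples were improved in [14, 5]. Goaoc, Matoušek, Paták, Safernová and Tancer [10] constructed inclusion–exclusion formulas for $n$ sets with $r$ Venn regions, using intersections of $O(\log r\log n)$ sets. They work with the *abstract tubes* of Naiman and Wynn [15], which also provide two-sided inequalities. Without restrictions on the distribution, intersections of about $\sqrt n$ sets are needed [13]. General agnostic algorithms, even those for disjunctions of $n$ variables [12, 6], have running time bounds of the form $2^{n^{\Omega(1)}}$.

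A bound on entropy does not bound the number of distinct vectors. One cannot simply discard the rare ones and apply the above results, because a formula which is exact on the frequent vectors may take very large values elsewhere. The second row of the table shows that this obstacle is real. We overcome it for every $\alpha<1$ by an inclusion–exclusion expansion which controls rare vectors at all scales of frequency simultaneously.

Section 2 fixes the notation for patterns and ensembles. Section 3 interprets Rényi entropy in terms of rules and of the recognition of new cases. Section 4 contains the main construction, followed by the theorems on approximation and reconstruction. In Section 5 we derive the learning algorithm, show what fails for Shannon entropy, and prove the statements in the table.

## 2. Patterns and rules in data

### 2.1. Probabilities and patterns

We follow the notation of [21]. A *decision system* $\mathbb A=(U,A\cup\{d\})$ consists of a finite set of objects $U$, conditional attributes $a:U\to V_a$, and a decision $d:U\to V_d$. All sets of values are finite. We put

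$$m=\sum_{a\in A}|V_a|,\qquad q=|V_d| \tag{1}$$

and assume $m,q\ge2$. For $B\subseteq A$, let $V_B=\prod_{a\in B}V_a$, and let $B(u)\in V_B$ be the vector of values of $u$.

Probabilities $P$ and expectations $\mathbf E$ refer to an object drawn uniformly from $U$. In particular, $P(w)$ is the frequency of $w\in V_B$. Our upper bounds never involve $|U|$, and their proofs apply to any probability distribution on $V_A\times V_d$. We write $\log$ for $\log_2$.

A *descriptor* is a condition $a=v$. A *literal* is a descriptor or its negation $a\ne v$. A *pattern* is a conjunction of descriptors on distinct attributes, and its *length* is their number. The empty pattern is allowed. We identify a condition with the set of vectors satisfying it, and write $\mathbf 1_X$ for the indicator of a set $X$.

We will use the fact that any nonempty $S\subseteq V_B$ is discerned by at most $|S|-1$ attributes of $B$. Indeed, as long as two elements of $S$ are not discerned, one more attribute increases the number of classes.

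### 2.2. Rule ensembles

**Definition 2.1.** An *ensemble* over $B$ is a function $g:V_B\to\mathbb R$ of the form

$$g=\sum_R c_R\mathbf 1_R \tag{2}$$

where $R$ ranges over patterns on $B$ and the coefficients are real. Its *length* is the largest length of a pattern with $c_R\neq0$. Its *weight* is $\sum_R|c_R|$.

A *rule ensemble* is a vector $\mathbf g=(g_k)_{k\in V_d}$ of ensembles over $A$. The coefficient of $R$ in $g_k$ is the vote of the rule $R\Rightarrow d=k$, and it may be negative. The length of $\mathbf g$ is the largest of the lengths of its components, and its weight is the sum of their weights.

Given total votes $z\in\mathbb R^{V_d}$, we assign probability $2^{z_k}/\sum_j2^{z_j}$ to decision $k$. The inaccuracy of $\mathbf g$ is

$$\mathcal L(\mathbf g)=\mathbf E\,\ell\big(\mathbf g(A(u)),d(u)\big),\qquad \ell(z,k)=\log\sum_j2^{z_j}-z_k \tag{3}$$

It is directly comparable with conditional entropy

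$$H(d/B)=-\mathbf E\log P\big(d(u)/B(u)\big) \tag{4}$$

Both are negative logarithms of the geometric average of the probability given to the correct decision.

## 3. Entropy of order $\alpha$

### 3.1. Averages of the rule strength

For $\alpha>0$, $\alpha\ne1$, the Rényi entropy of $B$ is

$$H_\alpha(B)=\frac1{1-\alpha}\log\sum_{w\in V_B}P(w)^\alpha \tag{5}$$

Its limit at $\alpha=1$ is Shannon entropy $H_1(B)=H(B)$. Its limit at $\alpha=0$ is the logarithm of the number of vectors occurring in the data. It is nonincreasing in $\alpha$.

The *strength* of the rule $B=B(u)\Rightarrow d=d(u)$ is $P(B(u))$. Formula (5) can be rewritten as

$$2^{-H_\alpha(B)}=\Big(\frac1{|U|}\sum_{u\in U}P(B(u))^{\alpha-1}\Big)^{1/(\alpha-1)} \tag{6}$$

Thus the orders $0$, $1$ and $2$ correspond to the harmonic, geometric and arithmetic averages of strength.

Whenever $0<\alpha<1$, we write

$$\kappa=\frac1{1-\alpha},\qquad \beta=\frac{1-\alpha}{\alpha}=\frac1{\kappa-1} \tag{7}$$

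If $H_\alpha(B)\le h$, then for every $\theta>0$ we have

$$\sum_{w\in V_B}\min\{P(w),\theta\}\le\theta^{1-\alpha}\sum_wP(w)^\alpha\le(2^h\theta)^{1-\alpha} \tag{8}$$

### 3.2. Recognition of new cases

Strong rules are preferred in [21] because they are more likely to recognize a new case. If the rules are read from $N$ independently drawn objects, the chance that a new object matches none of them is

$$\rho_B(N)=\sum_wP(w)(1-P(w))^N \tag{9}$$

The following elementary fact explains the assumption used in this paper. Up to the choice of the order, low entropy of order below one means that $\rho_B$ obeys a power law.

**Proposition 3.1.** Let $0<\alpha<1$. For all $N\ge1$ we have $\rho_B(N)\le(2^{H_\alpha(B)}/N)^{1-\alpha}$. Conversely, if $\rho_B(N)\le(K/N)^\gamma$ for all $N\geq1$, where $K$ is a positive integer and $\gamma>1-\alpha$, then $H_\alpha(B)\le\log K+O_{\alpha,\gamma}(1)$.

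**Proof:**
The first claim follows from $(1-p)^N\le\min\{1,1/(Np)\}\le(Np)^{\alpha-1}$.

For the second, note that $(1-p)^N\ge1/2$ when $p\le1/(2N)$. Taking $N=2^jK$, we see that the vectors with $P(w)\le1/(2^{j+1}K)$ have total probability at most $2^{1-j\gamma}$. Hence

$$\sum_wP(w)^\alpha\le(2K)^{1-\alpha}+\sum_{j\ge0}2^{1-j\gamma}(2^{j+2}K)^{1-\alpha}=O_{\alpha,\gamma}(K^{1-\alpha})$$

□

## 4. Low entropy in terms of short patterns

Throughout this section $\alpha\in(0,1)$ is fixed. The constants $C_1,C_2,\ldots\ge1$, as well as those hidden in $O(\cdot)$, depend only on $\alpha$.

### 4.1. Two-sided bounds for long conjunctions

Our main tool bounds a conjunction of exponentially many literals, from below and from above, by short ensembles.

**Theorem 4.1.** Let $H_\alpha(B)\le h$, let $L$ be a positive integer, and let $X\subseteq V_B$ be a conjunction of at most $2^L$ literals. There are ensembles $g^-,g^+$ over $B$, of length at most $C_1L^\kappa$ and weight at most $2^{C_1L^\kappa}$, such that

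$$g^-(w)\le\mathbf 1_X(w)\le g^+(w)\qquad\text{for all }w\in V_B \tag{10}$$

and

$$\mathbf E(g^+-\mathbf 1_X)\le2^{\beta h-L},\qquad \mathbf E(\mathbf 1_X-g^-)\le2^{\beta h-L} \tag{11}$$

Let us stress that (10) holds also for vectors which do not occur in the data.

We will remove the literals of $X$ one at a time by inclusion–exclusion, passing through levels $L,L-1,\ldots,l_0$. Each removal creates an extra term in which the literal is negated. A literal which fails too often is postponed to a lower level. The expansion at level $l$ is stopped when a term has collected $t_l$ negated literals. Such a term has small probability, but there are many of them. We begin by choosing the numbers $t_l$ so that the first effect outweighs the second.

**Proposition 4.1.** There is an integer $l_0\ge5$, depending only on $\alpha$, with the following property. For $L>l_0$ and $l_0\le l\le L$, put

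$$M=\frac{4L^\kappa}{\beta},\qquad t_l=\Big\lceil M\big(l^{-\kappa}+l^{-\kappa-1/2}\big)\Big\rceil \tag{12}$$

$$W_l=t_l(l+2\log l+1)+\sum_{k=l+1}^Lt_k\Big(1+\frac5k\Big) \tag{13}$$

Then

$$W_l+2L\le\frac{(l-1)t_l}{\alpha} \tag{14}$$

**Proof:**
Let $\gamma=\beta-1/(\kappa-1/2)$. By (7), we have $0<\gamma<\beta$. Choose $l_0\geq5$ so that

$$\gamma\sqrt l\ge4\log l+12+2/\alpha\qquad\text{for all }l\ge l_0 \tag{15}$$

Since $1/\alpha=1+\beta$, we have

$$\frac{(l-1)t_l}\alpha-W_l=t_l\Big(\beta l-2\log l-1-\frac1\alpha\Big)-\sum_{k=l+1}^Lt_k\Big(1+\frac5k\Big) \tag{16}$$

The coefficient of $t_l$ is positive by (15). Therefore the first term on the right is at least

$$M\Big(\beta l^{1-\kappa}+\beta l^{1/2-\kappa}-l^{-\kappa}\big(4\log l+2+2/\alpha\big)\Big)$$

In the sum, rounding up in (12) contributes at most $2L$. The remaining part is at most $M\sum_{k=l+1}^L(k^{-\kappa}+k^{-\kappa-1/2}+10k^{-\kappa-1})$. Comparing with integrals, we bound the whole sum by

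$$M\Big(\beta l^{1-\kappa}-\beta L^{1-\kappa}+\frac{l^{1/2-\kappa}}{\kappa-1/2}+10\,l^{-\kappa}\Big)+2L$$

Thus (16) is at least

$$Ml^{-\kappa}\big(\gamma\sqrt l-4\log l-12-2/\alpha\big)+M\beta L^{1-\kappa}-2L$$

The first term is nonnegative by (15), and $M\beta L^{1-\kappa}=4L$. □

**Proof of Theorem 4.1:**
We may assume $L>l_0$, because replacing a smaller $L$ by $l_0+1$ only changes $C_1$. The numbers (12) satisfy $t_{l_0}\ge\cdots\ge t_L\ge1$.

*Notation.* Number the literals of $X$ by $I=\{1,\ldots,n\}$, where $n\le2^L$. For disjoint $T,J\subseteq I$, let $[T,J]\subseteq V_B$ be the set of vectors on which all literals in $T$ fail and all literals in $J$ hold. Then $X=[\emptyset,I]$, and for $i\in J$ we have

$$\mathbf 1_{[T,J]}=\mathbf 1_{[T,J\setminus\{i\}]}-\mathbf 1_{[T\cup\{i\},J\setminus\{i\}]} \tag{17}$$

We measure frequency by the probability distribution $\pi(w)=P(w)^\alpha/\sum_{w'}P(w')^\alpha$. For every $Y\subseteq V_B$,

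$$P(Y)\le\Big(\sum_{w\in Y}P(w)^\alpha\Big)^{1/\alpha}\le2^{\beta h}\,\pi(Y)^{1/\alpha} \tag{18}$$

*The expansion tree.* Each node carries a level $l\in\{l_0,\ldots,L\}$, sets $T,J\subseteq I$, and sets $Z_{l_0},\ldots,Z_L\subseteq I$. It represents the function $\mathbf 1_{[T,J]}$. The set $Z_k$ collects the literals postponed to level $k$. We write

$$J^-=\bigcup_{l_0\le k<l}Z_k$$

At the root, $l=L$, $T=\emptyset$, $J=Z_L=I$, and the other sets $Z_k$ are empty. Nodes of level $l_0$ are leaves. At any other node we perform the first applicable operation below. A child inherits all data not mentioned.

1. *Descent.* If $J=J^-$ or $|T|=t_l$, create one child, with level $l-1$ and with $J$ replaced by $J^-$. If $J\ne J^-$, we call this descent a *cut*.

2. *Postponement.* Let $i=\min(J\setminus J^-)$. If some $k$ with $l_0\le k<l$ satisfies

$$\pi[T\cup\{i\},Z_k]>2^{-k(|T|+1)} \tag{19}$$

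   take the least such $k$ and create one child, in which $i$ is added to $Z_k$.

3. *Split.* For the same $i$, create two children. In the first, $(T,J)$ is replaced by $(T,J\setminus\{i\})$. In the second, it is replaced by $(T\cup\{i\},J\setminus\{i\})$.

Every operation lowers either the level or, at the same level, $|J\setminus J^-|$. Hence the tree is finite. Every node satisfies

$$T\cap J=\emptyset,\qquad J^-\subseteq J\subseteq J^-\cup Z_l,\qquad|T|\le t_l \tag{20}$$

and

$$\pi[T,Z_k]\le2^{-k|T|}\qquad\text{for }l_0\le k<l \tag{21}$$

Indeed, both statements hold at the root. A descent preserves them because $t_{l-1}\ge t_l$. A postponement moves an element of $J$ into $J^-$ and can only decrease the left side of (21). A split is performed only if $|T|<t_l$, and it removes from $J$ an element outside $J^-$. For its second child, (21) is exactly the failure of (19) for all $k$.

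*The postponed sets are small.* We claim that at every node

$$|Z_k|\le2^kt_k\qquad\text{for }l_0\le k\le L \tag{22}$$

For $k=L$ this follows from $n\le2^L$. Let $k<L$ and follow a path from the root. Elements are added to $Z_k$ only at levels $l>k$, and only while $|T|<t_l\le t_k$. Since $T$ only grows, at most $t_k$ different sets $T$ occur at these moments. For a fixed $T$, the value $\pi[T,Z_k]$ is at most $2^{-k|T|}$ by (21). By (19), each addition decreases it by more than $2^{-k}2^{-k|T|}$. So there are at most $2^k$ additions for each $T$, which gives (22).

By (20), every split at level $k$ removes from $J$ an element of $Z_k$, and $Z_k$ does not change at this level. Thus a path contains at most $2^kt_k$ splits of level $k$.

*The number of descents.* Walk down from the root at random. At a split of level $k$, choose the second child with probability $p_k=2^{-k}k^{-2}$.

Fix a node $v$ of level $l>l_0$. For $l\le k\le L$, let $j_k$ be the number of moves to a second child made at levels at least $k$ on the path to $v$. Put $j_{L+1}=0$. By (20), we have $j_k\le t_k$. Since $-\log(1-p)\le2p$ for $p\le1/2$, we obtain

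$$-\log\Pr[\text{the walk visits }v]\le\sum_{k=l}^L\Big((j_k-j_{k+1})(k+2\log k)+\frac{2t_k}{k^2}\Big) \tag{23}$$

Summation by parts turns the right side into

$$j_l(l+2\log l)+\sum_{k=l+1}^Lj_k\Big(1+2\log\frac k{k-1}\Big)+\sum_{k=l}^L\frac{2t_k}{k^2}$$

For $k\ge5$ we have $2\log\frac k{k-1}\le4/k$ and $2/k^2\le1/k$. So this expression is at most $W_l$. The walk visits exactly one node at which a descent from level $l$ is performed. Consequently, there are at most $2^{W_l}$ such nodes.

*The total probability of cuts.* At a cut of level $l$ we have $|T|=t_l$ and

$$[T,J]\subseteq[T,J^-]\subseteq[T,Z_{l-1}] \tag{24}$$

By (18) and (21), $P[T,J^-]\le2^{\beta h-(l-1)t_l/\alpha}$. Using (14), we get

$$\sum_{\text{cuts}}P[T,J^-]\le\sum_{l=l_0+1}^L2^{W_l+\beta h-(l-1)t_l/\alpha}\le L\,2^{\beta h-2L}\le2^{\beta h-L} \tag{25}$$

*The two bounds.* Going up from the leaves, we assign to each node $v$ two functions $g_v^-,g_v^+$.

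- At a leaf, both are equal to $\mathbf 1_{[T,J]}$.
- At a postponement, or at a descent which is not a cut, they are copied from the child.
- At a cut, $g_v^+$ is copied from the child and $g_v^-=0$.
- At a split with first child $v_0$ and second child $v_1$, we put $g_v^+=g_{v_0}^+-g_{v_1}^-$ and $g_v^-=g_{v_0}^--g_{v_1}^+$.

By (17) and (24), induction gives $g_v^-\le\mathbf 1_{[T,J]}\le g_v^+$ on the whole of $V_B$. It also shows that each of the two expected gaps at $v$ is at most the sum of $P[T,J^-]$ over the cuts in the subtree of $v$. Indeed, gaps add at a split. At a cut, the upper gap grows by at most $P[T,J^-]$, and the lower gap equals $P[T,J]\le P[T,J^-]$. So the functions at the root satisfy (10) and, by (25), also (11).

*Length and weight.* Each of these two functions is a combination of the indicators at the leaves, with coefficients in $\{-1,0,1\}$. At a leaf we have $J=Z_{l_0}$. By (20) and (22), its indicator is a product of at most

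$$D_0=(1+2^{l_0})\,t_{l_0}=O(L^\kappa)$$

indicators of literals. Substituting $\mathbf 1_{a\ne v}=1-\mathbf 1_{a=v}$ makes it an ensemble of length at most $D_0$ and weight at most $2^{D_0}$. The leaves correspond to the descents from level $l_0+1$. By (14), their number is at most $2^{W_{l_0+1}}\le2^{l_0t_{l_0}/\alpha}=2^{O(L^\kappa)}$. □

### 4.2. Approximation of arbitrary functions

We now pass from conjunctions to all functions of $B$. The number of attributes disappears from the bound.

**Theorem 4.2.** Let $H_\alpha(B)\le h$, $\varepsilon\in(0,1)$ and

$$D=\Big\lceil C_2\big(h+\log(2/\varepsilon)\big)^{1/(1-\alpha)}\Big\rceil \tag{26}$$

For every $f:V_B\to[0,1]$ there is an ensemble $g$ over $B$, of length at most $D$ and weight at most $2^D$, such that $\mathbf E|f-g|\le\varepsilon$.

**Proof:**
Put $\theta=2^{-h}(\varepsilon/2)^\kappa$ and $S=\{w:P(w)\ge\theta\}$. Then $|S|\le1/\theta$, and (8) gives $P(V_B\setminus S)\le\varepsilon/2$.

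Choose $B'\subseteq B$ with $|B'|<|S|$ which discerns the elements of $S$. For $w\in S$, let $X_w$ be the pattern which prescribes the values of $w$ on $B'$. These patterns are pairwise disjoint. Hence

$$f'=\sum_{w\in S}f(w)\mathbf 1_{X_w}$$

takes values in $[0,1]$ and agrees with $f$ on $S$. It follows that $\mathbf E|f-f'|\le\varepsilon/2$.

Let $L=\lceil\beta h+\log(2/(\varepsilon\theta))\rceil$. Then $L=O(h+\log(2/\varepsilon))$ and $|B'|<|S|\le2^L$. By Theorem 4.1, each $\mathbf 1_{X_w}$ is approximated by an ensemble $g_w^-$ with mean error at most $\varepsilon\theta/2$. Therefore $g=\sum_{w\in S}f(w)g_w^-$ satisfies $\mathbf E|f'-g|\le\varepsilon/2$. Its length is at most $C_1L^\kappa$ and its weight is at most $2^{L+C_1L^\kappa}$. □

### 4.3. Reconstruction from short patterns

Since (10) holds everywhere, it can be averaged over any other distribution. In the next result nothing is assumed about the entropy or the support of $Q$.

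**Theorem 4.3.** Let $B\neq\emptyset$, $H_\alpha(B)\le h$, $\varepsilon\in(0,1)$ and

$$D\ge C_3\big(h+\log(2|B|/\varepsilon)\big)^{1/(1-\alpha)} \tag{27}$$

Let $Q$ be any distribution on $V_B$ such that $|Q(R)-P(R)|\le2^{-D}$ for all patterns $R$ of length at most $D$. Then

$$\frac12\sum_{w\in V_B}|P(w)-Q(w)|\le\varepsilon \tag{28}$$

**Proof:**
Put $\theta=2^{-h}\varepsilon^\kappa$ and $L=\lceil\beta h+\log(2|B|/\theta)\rceil$. For a sufficiently large $C_3$ we have $D\ge C_1L^\kappa+\log(2/\theta)$.

Each vector $w$ is a conjunction of $|B|\le2^L$ descriptors. Let $g^-$ be its lower bound from Theorem 4.1. Then

$$Q(w)\ge\mathbf E_Q\,g^-\ge\mathbf E_P\,g^--2^{C_1L^\kappa-D}\ge P(w)-\theta$$

The left side of (28) equals $\sum_w\max\{P(w)-Q(w),0\}$. It is therefore at most $\sum_w\min\{P(w),\theta\}$, which is at most $\varepsilon$ by (8). □

In particular, short patterns determine the three Shannon quantities by which a subset is evaluated in [21]. The third of them, $H(B/d)=H(B\cup\{d\})-H(d)$, describes the sensitivity of rules.

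**Proposition 4.2.** Let $\varepsilon\in(0,1)$ and $D\ge C_4\big(h+\log((m+q)/\varepsilon)\big)^\kappa$. Consider two decision systems with the same attributes and sets of values. Suppose that their frequencies of all patterns on $A\cup\{d\}$ of length at most $D$ differ by at most $2^{-D}$. If $H_\alpha(B)\le h$ in at least one of them, then each of $H(B)$, $H(d/B)$ and $H(B/d)$ differs between the systems by at most $\varepsilon$.

**Proof:**
By concavity, $\sum_kP(w,k)^\alpha\le q^{1-\alpha}P(w)^\alpha$. Hence $H_\alpha(B\cup\{d\})\le h+\log q$. Apply Theorem 4.3 to $B\cup\{d\}$, with accuracy $\delta=(\varepsilon/(4(m+q)))^2$. The two distributions can then be coupled so that they disagree with probability at most $\delta$.

Binary entropy at $\delta$ is at most $2\sqrt\delta$, and $\log|V_B\times V_d|\le m+q$. By Fano's inequality, the entropies of any subset of $B\cup\{d\}$ in the two systems differ by at most $\delta(m+q)+2\sqrt\delta\le\varepsilon/2$. Each conditional entropy is a difference of two such entropies. □

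The same argument applies to the distribution on $V_B$ which has the largest Shannon entropy among those sharing with $P$ all marginals of order $D$. Its entropy exceeds $H(B)$ by at most $\varepsilon$. In the terminology of [19], the *connected information* of all orders above $D$ is at most $\varepsilon$ in total.

## 5. Complexity of matching the best reduct

### 5.1. Classification without the search for reducts

Let us return to the prediction of decisions. Denote by $err(B)$ the smallest probability of error of a classifier $V_B\to V_d$. An algorithm knows the sets of values and receives objects drawn independently from the system. We count arithmetic operations on real numbers, including exponentials and logarithms.

**Theorem 5.1.** Fix $\alpha\in(0,1)$. There is an algorithm which, given $h\ge0$ and $\varepsilon\in(0,1)$, works with rules of length at most

$$D=O_\alpha\Big(\big(h+\log(q/\varepsilon)\big)^{1/(1-\alpha)}\Big) \tag{29}$$

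draws $2^{O(D)}\log m$ objects, and performs $m^{O(D)}$ operations. For every decision system, with probability at least $9/10$, it returns a rule ensemble $\mathbf g$ such that

$$\mathcal L(\mathbf g)\le\min_{B\subseteq A:\ H_\alpha(B)\le h}H(d/B)+\varepsilon \tag{30}$$

With the same resources and probability of success, one can obtain a randomized classifier whose probability of error is at most

$$\min_{B\subseteq A:\ H_\alpha(B)\le h}err(B)+\varepsilon \tag{31}$$

**Proof:**
Put $\eta=\varepsilon/4$ and $b=\log(q/\eta)$. Let $D$ be given by Theorem 4.2 for accuracy $\eta/(qb)$. It satisfies (29) and $D\ge\log(qb/\eta)$. Let $\mathcal G$ be the set of all rule ensembles of length at most $D$ and weight at most $\Lambda=qb\,2^D$.

We first show that $\mathcal G$ contains a good ensemble. Take any $B$ with $H_\alpha(B)\le h$ and put

$$f_k(w)=\log\big((1-\eta)P(k/w)+\eta/q\big)\in[-b,0] \tag{32}$$

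where $P(k/w)=1/q$ if $P(w)=0$. Since $\sum_k2^{f_k}=1$, the votes $(f_k)$ have inaccuracy at most $H(d/B)-\log(1-\eta)\le H(d/B)+2\eta$.

Applying Theorem 4.2 to each function $-f_k/b$, we obtain $\mathbf g^*\in\mathcal G$ with $\sum_k\mathbf E|f_k-g_k^*|\le\eta$. All partial derivatives of $\ell(\cdot,k)$ lie in $[-1,1]$. Hence

$$\mathcal L(\mathbf g^*)\le H(d/B)+3\eta \tag{33}$$

It remains to minimize $\mathcal L$ over $\mathcal G$. We use the standard guarantee for entropic stochastic mirror descent [16]. Suppose that a random convex function on the probability simplex in $\mathbb R^r$ has subgradients with all coordinates in $[-G,G]$. After $s$ independent samples, the method returns a point whose mean loss exceeds the minimum, in expectation, by $O(G\sqrt{(\log r)/s})$. Each step takes one subgradient and $O(r)$ further operations.

An element of $\mathcal G$ has $N\le q(m+1)^D$ coefficients. Their admissible vectors form the convex hull of the $2N$ vectors $\pm\Lambda e_i$, where $e_i$ are the unit vectors. The loss $\ell$ is convex in the votes. So the guarantee applies with $r=2N$ and $G=\Lambda$. After

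$$s=O\big(\Lambda^2\eta^{-2}\log(2N)\big)=2^{O(D)}\log m$$

steps, the expected excess is at most $\eta/10$. By Markov's inequality, the excess is at most $\eta$ with probability at least $9/10$. Together with (33), this proves (30).

For (31), write $y^+=\max\{y,0\}$ and use the loss

$$\ell'(z,k)=\sum_{j\ne k}z_j^++\Big(1-\sum_jz_j\Big)^+ \tag{34}$$

It is convex, and the coordinates of its subgradients lie in $[-1,1]$. Let $f_k$ now indicate the vectors which an optimal classifier over $B$ assigns to $k$. These votes have mean loss $err(B)$. The preceding argument returns an ensemble with mean loss at most $err(B)+\varepsilon$.

Given its votes $z$, put $\sigma=\sum_jz_j^+$. Answer $j$ with probability $z_j^+/\max\{1,\sigma\}$, and answer arbitrarily with the remaining probability $(1-\sigma)^+$. If the correct decision is $k$, the chance of error is at most $\sum_{j\ne k}z_j^++(1-\sigma)^+\le\ell'(z,k)$. □

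Recall that an $(H,\varepsilon_0)$-approximate $\mu$-decision reduct [21] is an irreducible subset $B$ with $H(d/B)\le H(d/A)-\log(1-\varepsilon_0)$. If one of them has $H_\alpha(B)\le h$, the ensemble from (30) meets this requirement up to $\varepsilon$ bits. For $h$ and $\log(q/\varepsilon)$ polylogarithmic in $m$, the running time is quasi-polynomial, regardless of $|B|$. The algorithm does not return a reduct, so it does not solve the NP-hard search problems of [21].

One should not expect time polynomial in $m$ and $2^h$. Any $\lfloor h\rfloor$ binary attributes have entropy at most $h$ in every order, so the task includes learning functions of $\lfloor h\rfloor$ unknown bits. Parities already make this superpolynomial for statistical query algorithms when $h$ is logarithmic [2]. Vardi [24] excludes all polynomial-time algorithms for logarithmic $h$, under a subexponential hardness assumption for Learning With Errors.

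### 5.2. The case of Shannon entropy

We now show that Theorems 4.2 and 4.3 have no polynomial counterpart for $\alpha=1$. The construction is a version of the dual polynomial for disjunction, due to Špalek [23], with the faster decay used by Bun, Kothari and Thaler [4]. Such polynomials are known to give distributions with equal marginals [3] and lower bounds for approximation in the mean [7]. What we add is the estimate of entropy.

**Theorem 5.2.** For every integer $D\ge2$ there is a decision system with $4D^2$ binary attributes and a uniformly distributed binary decision, such that $H(d/A)=0$ and:

- $H(d/B)=1$ for every $B\subseteq A$ with $|B|\le D$;
- $H(A)\le8\log D+6$;
- $H_\alpha(A)\le3\alpha/(\alpha-1)$ for every $\alpha>1$.

**Proof:**
Put $n=4D^2$ and $Y=\{1,2\}\cup\{4i^2:1\le i\le D\}$. Define

$$\omega(0)=1,\qquad\omega(z)=-\prod_{y\in Y\setminus\{z\}}\frac y{y-z}\quad\text{for }z\in Y \tag{35}$$

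and $\omega(z)=0$ elsewhere. Lagrange interpolation at the nodes $Y$ gives

$$\sum_z\omega(z)p(z)=0\qquad\text{for every polynomial }p\text{ of degree at most }D+1 \tag{36}$$

Wallis' product gives $2\le|\omega(1)|<3.15$. Further,

$$|\omega(2)|=\prod_{i=1}^D\Big(1-\frac1{2i^2}\Big)^{-1}\le2\Big(1-\sum_{i\ge2}\frac1{2i^2}\Big)^{-1}<3$$

$$|\omega(4i^2)|=\frac{2}{(4i^2-1)(4i^2-2)}\cdot\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{3i^4}$$

Let $\Omega=\sum_z|\omega(z)|$. Since $\sum_z\omega(z)=0$, we have $\Omega\ge2|\omega(1)|$. The above estimates yield

$$4\le\Omega<8,\qquad\sum_zz\,|\omega(z)|<14 \tag{37}$$

For $w\in\{0,1\}^n$ with $z$ ones, put

$$P(w)=\frac{|\omega(z)|}{\Omega\binom nz} \tag{38}$$

Let the decision be $1$ if $\omega(z)>0$, and $0$ otherwise. The probabilities are rational, so they are the frequencies in a finite decision system. Clearly, $H(d/A)=0$.

Let $R$ be a pattern of length at most $D$. The fraction of vectors with $z$ ones which satisfy $R$ is a polynomial in $z$ of degree at most $D$. By (36),

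$$\mathbf E\big[(2d-1)\mathbf 1_R\big]=0 \tag{39}$$

Hence $d$ is uniform and independent of any $D$ attributes.

By (37), the expected number of ones is less than $4$. By symmetry, each attribute equals $1$ with probability at most $4/n=D^{-2}\le1/4$. Binary entropy is increasing on $[0,1/2]$ and bounded by $p\log(e/p)$. Subadditivity gives

$$H(A)\le4\log(eD^2)\le8\log D+6$$

Finally, the zero vector has probability greater than $1/8$. Keeping only its term in (5) gives the bound for $\alpha>1$. □

By (39), every ensemble $g$ of length at most $D$, whatever its weight, satisfies

$$\mathbf E|d-g|\ge\mathbf E\big[(2d-1)(d-g)\big]=\frac12 \tag{40}$$

Moreover, the distribution of $A$ and its distribution conditioned on $d=0$ have the same marginals of order $D$, although their distance (28) equals $1/2$.

The algorithm of Theorem 5.1 uses a dictionary of features fixed before the data are seen, namely the short patterns. For Shannon entropy no fixed dictionary of comparable size and weight can replace them. We show this by the averaging argument of Sherstov's pattern matrix method [20].

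**Theorem 5.3.** Let $D\ge2$, and let $\varphi_1,\ldots,\varphi_N:\{0,1\}^{8D^2}\to[-1,1]$ be arbitrary. There are a decision system with $8D^2$ binary attributes and a binary decision, and a subset $B$ with $H(d/B)=0$ and $H(B)\le8\log D+6$, with the following property. If $\mathbf g=(g_0,g_1)$ consists of linear combinations of the $\varphi_j$, with the absolute values of all coefficients summing to at most $\Lambda$, then

$$\mathcal L(\mathbf g)\ge1-\tfrac12\Lambda\sqrt{N2^{-D}} \tag{41}$$

**Proof:**
Let $n=4D^2$, and index the attributes by $\{1,\ldots,n\}\times\{0,1\}$. For $s,y\in\{0,1\}^n$, define a system as follows. Draw $(w,d)$ from the system of Theorem 5.2. Give attribute $(i,s_i)$ the value $w_i\oplus y_i$, and fill the other $n$ attributes with independent fair bits. Then $B=\{(i,s_i):1\le i\le n\}$ has the required entropies.

Write $\chi_S(w)=(-1)^{\sum_{i\in S}w_i}$ and $\nu(S)=\mathbf E[(2d-1)\chi_S(w)]$. We have $|\nu(S)|\le1$, and $\nu(S)=0$ for $|S|\le D$ by (39). For a function $\varphi$ with values in $[-1,1]$ and Fourier coefficients $\widehat\varphi$,

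$$\mathbf E\big[(2d-1)\varphi\big]=\sum_{S\subseteq\{1,\ldots,n\}}\widehat\varphi\big(\{(i,s_i):i\in S\}\big)\,\nu(S)\,\chi_S(y) \tag{42}$$

Choose $s$ and $y$ uniformly. Averaging the square of (42) over $y$ removes the cross terms. A fixed set of more than $D$ attributes is contained in $B$ with probability at most $2^{-D}$. By Parseval's identity, the mean square of (42) is therefore at most $2^{-D}$.

Summing over the dictionary, we find $s,y$ such that $|\mathbf E[(2d-1)\varphi_j]|\le\sqrt{N2^{-D}}$ for all $j$. Convexity of $\ell$ at $z=0$ gives $\ell(z,d)\ge1-\frac12(2d-1)(z_1-z_0)$. Taking expectations proves (41). □

Thus inaccuracy $1/2$ requires $N\Lambda^2\ge2^D$, which is doubly exponential in the bound on $H(B)$.

### 5.3. The threshold

**Definition 5.1.** Let $\Delta_\alpha(h)$ be the least integer $D$ with the following property. For every decision system, every $B$ with $H_\alpha(B)\le h$ and every $f:V_B\to[0,1]$, some ensemble $g$ over $B$ of length at most $D$ satisfies $\mathbf E|f-g|\le1/4$. If there is no such $D$, put $\Delta_\alpha(h)=\infty$.

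**Theorem 5.4.** The following statements hold.

- If $0<\alpha<1$ and $h\ge1$, then $\lfloor h\rfloor\le\Delta_\alpha(h)=O_\alpha\big(h^{1/(1-\alpha)}\big)$.
- If $h\ge14$, then $2^{(h-6)/8}\le\Delta_1(h)\le2^{4h}$.
- If $\alpha>1$ and $h\ge3\alpha/(\alpha-1)$, then $\Delta_\alpha(h)=\infty$.

**Proof:**
The first upper bound is Theorem 4.2. For the first lower bound, let $d$ be the parity of $\lfloor h\rfloor$ independent fair bits. Then (39), and so (40), holds for all lengths below $\lfloor h\rfloor$.

The second lower bound follows from Theorem 5.2 and (40), with $D=\lfloor2^{(h-6)/8}\rfloor$. The third statement follows in the same way, with $D$ arbitrarily large.

For the remaining upper bound, let $H(B)\le h$ and $S=\{w:P(w)\ge2^{-4h}\}$. Markov's inequality for $-\log P(w)$ gives $P(V_B\setminus S)\le1/4$. The elements of $S$ are discerned by fewer than $2^{4h}$ attributes. The function $f'$ from the proof of Theorem 4.2, built for this $S$, is the required ensemble. □

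## 6. Conclusions

For every fixed order $\alpha<1$, a subset of attributes with low Rényi entropy can be replaced by rules whose length is polynomial in that entropy. One can then match the accuracy of the best such subset by convex optimization. At Shannon entropy the worst-case length becomes exponential. Hence the geometric average of rule strength, on which AERP is based, is the exact boundary of this approach. This is a reason to measure the complexity of a reduct by an entropy of order below one, while keeping $H(d/B)$ as the measure of its inaccuracy.

Theorem 4.1 and its consequences, Theorems 4.2, 4.3 and 5.1, are the main contribution. The optimization step in Theorem 5.1 is standard. Theorems 5.2 and 5.3 add an entropy estimate to known constructions [4, 20, 23].

Two questions remain open. We have not proved that the exponent $1/(1-\alpha)$ is optimal, as our lower bound for $\alpha<1$ is only linear in $h$. Also, the negative results for Shannon entropy concern short rules and fixed dictionaries. They do not exclude an algorithm which reaches (30) for $\alpha=1$ by building its features from the data.
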